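# Sharp Thresholds for the Partial Gromov-Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partial Gromov-Wasserstein (PGW) problem of Bai et al. compares metric measure spaces of different masses through a total variation penalty on the tensorized marginals. Its $p$-th root was stated to be a metric for every $p\ge1$, by means of a reduction to sub-couplings. We determine exactly how far this statement holds. We first show that the reduction changes the optimal value, by a factor whose supremum is $2$. We then prove that, with the total variation penalty, the $p$-th root is a metric if and only if $p\ge3$. In particular, the triangle inequality fails for the quadratic loss, even among finite probability spaces. More generally, when creating mass costs $\kappa$ times as much as destroying it, we find the exact threshold in $p$ for every $\kappa$. No exponent works for $\kappa<1$. The threshold falls from $3$ to $2$ along an explicitly characterized curve for $1\le\kappa\le2$, remains $2$ for all larger finite $\kappa$, and drops to $1$ only at $\kappa=\infty$, which is the sub-coupling problem. Finally, we show that no other Csiszár divergence gives a metric at $p=1$.

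## 1 Introduction

Optimal transport (OT) compares measures of equal mass on a common space, and both requirements can be relaxed. Partial and unbalanced OT [5, 6, 7] allow mass to be created or destroyed at a price. The Gromov-Wasserstein (GW) distance [4] compares metric measure spaces (mm-spaces) through their internal distances. Each relaxation leads to a metric. Their combination is more delicate, because the GW cost is quadratic in the transportation plan.

Séjourné, Vialard and Peyré [2] introduced the Unbalanced GW (UGW) problem, which penalizes the tensor squares of the marginals with a Csiszár divergence. They proved that UGW is definite and bounds a conic distance from above, but they obtained the triangle inequality only for the conic distance; see also [9]. Other metrics between unbalanced mm-spaces are constructed in [8] from isometric embeddings. For the mass-constrained problem of Chapel, Alaya and Gasso [3], Chhoa et al. [10] showed that both definiteness and the triangle inequality fail.

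The closest work to ours is that of Bai, Diaz Martin, Kothapalli, Du, Liu and Kolouri [1]. They define PGW as UGW with the total variation penalty and argue in two steps. The first step [1, Proposition 3.2] restricts the problem to sub-couplings, that is, to plans whose marginals are dominated by the given measures. The second [1, Proposition 3.4] proves that the restricted problem gives a metric for all $p\ge1$. The first step is stated again for fused PGW in [11, Theorem 3.1], and the restricted metric is used in [12].

The first step is correct for linear transport costs [6], but it fails for tensorized penalties. There are therefore two different problems. The solvers and experiments of [1] concern the restricted one and are not affected. In this paper, we settle the metric property for the total variation problem and for all the piecewise linear penalties that connect the two.

**Contributions.**

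- **A sharp gap.** The total variation and sub-coupling problems differ by a factor of at most $2$. With creation price $\kappa\ge1$ the factor is $1+1/\kappa$. These constants are optimal, so no finite price makes the reduction exact.
- **Exact thresholds.** For every $\kappa\in(0,\infty]$, we find all $p$ for which the $p$-th root is a metric. For total variation the answer is $p\ge3$. For the quadratic loss it is $\kappa\ge2$.
- **Rigidity.** Up to scaling, the sub-coupling penalty is the only Csiszár divergence for which UGW is a metric at $p=1$. Hence the full range $p\ge1$ obtained in [1] extends to no other divergence.

## 2 Background

We first recall the penalties used in partial transport and then introduce their GW counterparts.

### 2.1 Entropy Functions and Partial Optimal Transport

We write $|\omega|$ for the total variation norm of a measure, and $\gamma_1,\gamma_2$ for the marginals of $\gamma\in\mathcal M_+(X\times Y)$. An *entropy function* is a convex, lower semicontinuous $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$. Its Csiszár divergence is
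$$D_\phi(\omega\|\mu)=\int\phi(f)\,d\mu+|\omega^\perp|\lim_{s\to\infty}\frac{\phi(s)}s,\qquad\text{where }\omega=f\mu+\omega^\perp,\ \ \omega^\perp\perp\mu .$$
For $\kappa\in(0,\infty]$, with the convention $\infty\cdot0=0$, let
$$\phi_\kappa(s)=(1-s)_++\kappa(s-1)_+,\qquad\text{so that}\qquad D_{\phi_\kappa}(\omega\|\mu)=|(\mu-\omega)_+|+\kappa|(\omega-\mu)_+| .$$
Thus $\phi_1$ gives the total variation, while $\phi_\infty$ enforces $\omega\le\mu$. In partial OT with total variation penalty, one may restrict to the sub-couplings
$$\Gamma_\le(\mu,\nu)=\{\gamma:\ \gamma_1\le\mu,\ \gamma_2\le\nu\};$$
see [6]. For linear costs, all prices $\kappa\ge1$ therefore give the same value.

### 2.2 The Unbalanced and Partial Gromov-Wasserstein Problems

An mm-space $\mathbb X=(X,d_X,\mu)$ is a compact metric space with a nonzero finite Borel measure of full support. A *metric* between mm-spaces means a finite-valued metric on their classes up to measure-preserving isometry.

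Let $\mathbb Y=(Y,d_Y,\nu)$, $1\le p,q<\infty$ and $\lambda>0$. Following [2], we set $UGW^p_\phi(\mathbb X,\mathbb Y)=\inf_{\gamma\in\mathcal M_+(X\times Y)}C(\gamma)$, where
$$C(\gamma)=\gamma^{\otimes2}\big(|d_X^q-d_Y^q|^p\big)+\lambda\Big(D_\phi(\gamma_1^{\otimes2}\|\mu^{\otimes2})+D_\phi(\gamma_2^{\otimes2}\|\nu^{\otimes2})\Big).$$
We call the first term the *transport cost*. Rescaling all distances reduces any $\lambda$ to $1$, so **we take $\lambda=1$ throughout**. Our results hold for every $q$, which we omit from the notation.

We write $PGW^p_\kappa=UGW^p_{\phi_\kappa}$. Then $PGW^p_1$ is the problem defined in [1, Eq. (9)], whereas
$$PGW^p_\infty(\mathbb X,\mathbb Y)=\inf_{\gamma\in\Gamma_\le(\mu,\nu)}\gamma^{\otimes2}\big(|d_X^q-d_Y^q|^p\big)+|\mu|^2+|\nu|^2-2|\gamma|^2$$
is the restricted problem [1, Eq. (10)]. The argument in [1, Appendix D] concerns the latter and gives the following.

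**Proposition 2.1** ([1]). *For every $p\ge1$, $(PGW^p_\infty)^{1/p}$ is a metric.*

## 3 The Metric Property of the PGW Problem

We begin by separating the two formulations.

**Example 3.1.** Let $X=Y$ consist of two points at distance $d$, where $d^{pq}=3$, and let $\mu=(4,1)$ and $\nu=(2,2)$. The diagonal plan with masses $(2,2)$ gives
$$PGW^p_1(\mathbb X,\mathbb Y)\le|16-4|+2|4-4|+|1-4|=15 .$$
For a sub-coupling, both $s=\gamma_{11}+\gamma_{22}$ and $s'=\gamma_{12}+\gamma_{21}$ lie in $[0,3]$, and the cost is $41-2(s^2-ss'+s'^2)$. Hence $PGW^p_\infty(\mathbb X,\mathbb Y)=23$.

The proof in [1, Appendix B] uses the inequality
$$|\mu^{\otimes2}-\gamma_1^{\otimes2}|\ge|\mu^{\otimes2}-\bar\gamma_1^{\otimes2}|+|\gamma_1^{\otimes2}-\bar\gamma_1^{\otimes2}|,\qquad\bar\gamma_1=\gamma_1\wedge\mu .$$
In this example it would read $15\ge16+7$. The reason is that taking minima does not commute with taking tensor squares. The next result gives the exact size of the resulting gap; its proof is in Appendix C.

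**Proposition 3.2.** *For $1\le\kappa<\infty$ and $p\ge1$,*
$$PGW^p_\kappa\le PGW^p_\infty\le\Big(1+\frac1\kappa\Big)PGW^p_\kappa ,$$
*and the constant $1+1/\kappa$ cannot be decreased.*

To describe the thresholds, let $1\le\kappa\le2$, $p\ge2$ and $\rho=1/(p-1)$. Define
$$h(t)=t^\rho-1,\qquad k(t)=1-t^{-\rho},$$
$$a(t)=\kappa(1-1/t)+(\kappa-1)h(t),\qquad b(t)=t-1-(\kappa-1)k(t),$$
and consider the condition
$$h(t)^2k(t)^2\le a(t)\,b(t)\qquad\text{for all }t>1. \tag{$\star$}$$

**Lemma 3.3.** *For $1\le\kappa\le2$, the exponents $p\ge2$ satisfying $(\star)$ form a half-line $[p_*(\kappa),\infty)$. The function $p_*$ is non-increasing, with $p_*(1)=3$, $p_*(2)=2$, and $2<p_*(\kappa)<3$ for $1<\kappa<2$.*

This is verified in Appendix D. We extend $p_*$ to all prices as follows.

| $\kappa$ | $(0,1)$ | $1$ | $(1,2)$ | $[2,\infty)$ | $\infty$ |
|---|---|---|---|---|---|
| $p_*(\kappa)$ | $\infty$ | $3$ | given by $(\star)$ | $2$ | $1$ |

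We can now state the main result.

**Theorem 3.4.** *Let $\kappa\in(0,\infty]$ and $1\le p<\infty$. Then $(PGW^p_\kappa)^{1/p}$ is a metric if and only if $p\ge p_*(\kappa)$. In particular, the total variation problem gives a metric if and only if $p\ge3$.*

Sufficiency is proved in Appendix E. An optimal plan may give a region much more mass than $\mu$ does, and the main step is a weighted estimate that controls this amplification. Necessity is proved in Appendix F, using the spaces of Section 4. The same two appendices identify the correct root for total variation below the threshold.

**Proposition 3.5.** *Let $1\le p\le3$ and $r\ge1$. Then $(PGW^p_1)^{1/r}$ is a metric if and only if $r\ge3$. For $r<3$, the triangle inequality fails among finite ultrametric probability spaces.*

Finally, we allow an arbitrary divergence. The proof of the following result is in Appendix G.

**Theorem 3.6.** *Let $\phi$ be an entropy function. Then $UGW^1_\phi$ is a metric if and only if $\phi=c\,\phi_\infty$ for some $c\in(0,\infty)$.*

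## 4 Example: Two-Block Spaces and the Quadratic Loss

Let $A$ and $B$ be disjoint sets of $N\ge2$ points each. Given $u_A,u_B\ge0$ and $R>\max(u_A,u_B)$, define an ultrametric on $A\cup B$ by setting, for distinct points,
$$d^q=R+u_A\ \text{ within }A,\qquad d^q=2R+u_B\ \text{ within }B,\qquad d^q=3R\ \text{ between }A\text{ and }B .$$
Fix $\alpha,\beta>0$ and $t>1$. We use the following spaces, whose measures are uniform on each block.

- $\mathbb X(u_A,u_B)$ has this metric, with $\mu(A)=\alpha/\sqrt t$ and $\mu(B)=\beta\sqrt t$.
- $\mathbb Y$ has the metric with $u_A=u_B=0$, with $\nu(A)=\alpha$ and $\nu(B)=\beta$.

The masses are chosen so that $\mu^{\otimes2}$ and $\nu^{\otimes2}$ agree on $A\times B$. We show in Appendix B that, for suitable $u_A,u_B$, the diagonal plan with marginals $\nu$ is asymptotically optimal. This plan gives $A\times A$ a weight $t$ times larger than $\mu^{\otimes2}$ does. Changing $u_A$ thus moves $\mathbb X$ very little, yet noticeably changes its cost to $\mathbb Y$.

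**Example 4.1.** Take $p=2$, $\kappa=1$, $N=t=100$, $\alpha=10$ and $\beta=1$. Let $\mathbb X=\mathbb X(\sqrt{0.2},\sqrt{20})$ and $\mathbb S=\mathbb X(0,\sqrt{20})$. Diagonal plans give
$$PGW^2_1(\mathbb X,\mathbb S)\le0.2,\qquad PGW^2_1(\mathbb S,\mathbb Y)\le218 .$$
Lemma B.2 gives $\liminf_{R\to\infty}PGW^2_1(\mathbb X,\mathbb Y)\ge0.99^2\cdot238$. Since
$$\sqrt{0.2}+\sqrt{218}<15.22<15.27<0.99\sqrt{238},$$
the triangle inequality fails for large $R$. All three spaces have mass $11$, so by homogeneity they can be normalized to probability spaces.

## 5 Summary

We found the exact range of exponents in which PGW gives a metric, for every ratio between the prices of creation and destruction. We also found the optimal comparison with the sub-coupling problem, which is the only UGW problem that gives a metric for all $p\ge1$. For the quadratic loss, one obtains a metric by restricting to sub-couplings, by charging at least twice as much for creation as for destruction, or by keeping total variation and taking a cube root. We have not classified general entropy functions at a fixed $p>1$.

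## A Notation and Elementary Facts

For $1\le\kappa<\infty$ and measures on a common space, we write
$$\Delta(\mu\|\nu)=D_{\phi_\kappa}(\mu^{\otimes2}\|\nu^{\otimes2}),\qquad P(\mu,\nu)=|\mu|^2+|\nu|^2-2|\mu\wedge\nu|^2 .$$
The formula for $D_{\phi_\kappa}$ in Section 2.1 gives three facts.

- **(A1)** $\Delta(\mu\|\nu)\le\Delta(\mu\|\sigma)+\Delta(\sigma\|\nu)$.
- **(A2)** $\Delta(\nu\|\mu)\le\kappa\,\Delta(\mu\|\nu)$.
- **(A3)** $\Delta(T_\#\mu\|T_\#\nu)\le\Delta(\mu\|\nu)$ for every measurable map $T$.

If $\phi(0)=1$ and $\phi\ge\phi_1$, then $C(0)=|\mu|^2+|\nu|^2$ and $C(\gamma)\ge2|\gamma|^2-|\mu|^2-|\nu|^2$. This yields a fourth.

- **(A4)** For such $\phi$, it suffices to consider plans with $|\gamma|^2\le|\mu|^2+|\nu|^2$.

## B Lower Bounds for Two-Block Spaces

In this appendix, $\phi$ is an entropy function such that
$$\phi(s)=1-s\ \text{ on }[0,1],\qquad\phi\ge\phi_\kappa\ \text{ for a given }1\le\kappa<\infty .$$
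We write $U=UGW^p_\phi$ and use the spaces of Section 4. A *cell* of a plan is a point of its support.

### B.1 The Limit $R\to\infty$

**Lemma B.1.** *Fix $u_A,u_B$. There is a plan $\gamma$ whose cost is independent of $R$ and satisfies*
$$C(\gamma)\le\liminf_{R\to\infty}U(\mathbb X(u_A,u_B),\mathbb Y).$$
*Its support is the graph of a partial bijection, and one of the following holds:*

1. *all cells lie in $(A\times A)\cup(B\times B)$;*
2. *there is at most one cell in $A\times B$, at most one in $B\times A$, and no other cell.*

*Proof.* Take $R_n\to\infty$ realizing the lower limit, and plans $\gamma^n$ optimal up to $1/n$. By (A4), we may assume $\gamma^n\to\gamma$.

Define the *type* of a pair of points as the coefficient $0$, $1$, $2$ or $3$ of $R$ in $d^q$. The costs of the $\gamma^n$ are bounded. Hence, for any two cells $(x,y)$ and $(x',y')$ of $\gamma$, the pairs $(x,x')$ and $(y,y')$ have the same type. In particular, $C(\gamma)$ does not depend on $R$. The bound on $C(\gamma)$ follows by discarding the transport terms outside the support of $\gamma^{\otimes2}$ and using lower semicontinuity of $\phi$.

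Preservation of type $0$ means that the support is the graph of a partial bijection. If one cell lies in $A\times B$, its type with any other cell must be $3$, so every other cell lies in $B\times A$. The symmetric statement also holds, which gives the dichotomy. $\square$

### B.2 Asymptotic Optimality of the Diagonal Plan

Assume that $\phi(t)<\infty$ and that $\phi$ has a subgradient $\chi$ at $t$. For $\phi=\phi_\kappa$ we have $\chi=\kappa$. Set
$$L_A=\frac{2\beta}\alpha+1-\chi,\qquad L_B=\Big(\frac{2\alpha}\beta+1-\kappa\Big)_+,$$
$$E=D_\phi(\nu^{\otimes2}\|\mu^{\otimes2})=\frac{\alpha^2\phi(t)}t+\beta^2(t-1),\qquad V=E+\alpha^2L_A+\beta^2L_B .$$

**Lemma B.2.** *Suppose $L_A>0$, and let $\ell_A=L_A^{1/p}$ and $\ell_B=L_B^{1/p}$. Then*
$$\liminf_{R\to\infty}U(\mathbb X(\ell_A,\ell_B),\mathbb Y)\ge(1-1/N)^2\,V .$$

*Proof.* Let $\gamma$ be given by Lemma B.1. We delete one point from each block of each of the two spaces, as follows.

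- In case 1, delete the endpoints of a heaviest cell in $A\times A$ and of a heaviest cell in $B\times B$.
- In case 2, delete the endpoints of all cells.

In any block where no point has been specified, delete an arbitrary one. The remaining cells lie in $A\times A$ and $B\times B$; let $m_A$ and $m_B$ be their total masses. Both marginals of $\gamma$ give masses $m_A$ and $m_B$ to the remaining parts of the blocks.

Let $g_0\ge g_1\ge\cdots$ be the cell masses in $A\times A$. Then
$$\sum_{i\ne j}g_ig_j=\sum_ig_i(m_A+g_0-g_i)\ge m_A^2 .$$
The same holds for $B$, so the transport cost is at least $L_Am_A^2+L_Bm_B^2$.

Each penalty is a sum of non-negative terms indexed by pairs of points. We discard the terms involving a deleted point. In the others, we replace $\phi(s)$ by the following affine minorants, where $\chi'=2\alpha/\beta+1-L_B\in[1,\kappa]$.

| | $A\times A$ | $A\times B$ and $B\times A$ | $B\times B$ |
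|---|---|---|---|
| penalty for $\mu$ | $\phi(t)+\chi(s-t)$ | $1-s$ | $1-s$ |
| penalty for $\nu$ | $1-s$ | $1-s$ | $\chi'(s-1)$ |

The constant terms sum to $(1-1/N)^2$ times
$$\frac{\alpha^2}t\big(\phi(t)-\chi t\big)+2\alpha\beta+\beta^2t+\alpha^2+2\alpha\beta-\chi'\beta^2=V .$$
The remaining terms, together with the lower bound for the transport cost, sum to
$$(L_A+\chi-1)m_A^2-4m_Am_B+(L_B+\chi'-1)m_B^2=\frac2{\alpha\beta}(\beta m_A-\alpha m_B)^2\ge0 .\qquad\square$$

### B.3 Consequences of the Triangle Inequality

**Lemma B.3.** *Suppose $L_A>0$ and $U^{1/r}$ satisfies the triangle inequality on the spaces of Section 4, for some $r\ge1$. Then*
$$t\le r^r\Big(\frac V{\alpha^2L_A}\Big)^{r-1}. \tag{1}$$
*If moreover $r=p>1$ and $\rho=1/(p-1)$, then*
$$W:=\alpha^2L_At^\rho+\beta^2L_Bt^{-\rho}\le V. \tag{2}$$

*Proof.* For $0\le v_A\le\ell_A$ and $0\le v_B\le\ell_B$, insert $\mathbb S=\mathbb X(\ell_A-v_A,\ell_B-v_B)$ between $\mathbb X(\ell_A,\ell_B)$ and $\mathbb Y$. Use the diagonal plan with marginals $\mu$ for the first pair, and the one with marginals $\nu$ for the second. Letting $R\to\infty$ and then $N\to\infty$, Lemma B.2 gives
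$$V^{1/r}\le\Big(\frac{\alpha^2}tv_A^p+\beta^2t\,v_B^p\Big)^{1/r}+\Big(E+\alpha^2(\ell_A-v_A)^p+\beta^2(\ell_B-v_B)^p\Big)^{1/r}. \tag{3}$$

First take $v_A=\ell_A$ and $v_B=0$, and write $T=\alpha^2L_A$. By concavity and (3),
$$\frac T{rV^{1-1/r}}\le V^{1/r}-(V-T)^{1/r}\le\Big(\frac Tt\Big)^{1/r},$$
which is (1).

For (2), take $v_A=\epsilon t^\rho\ell_A$ and $v_B=\epsilon t^{-\rho}\ell_B$. Since $\rho p-1=\rho$, inequality (3) becomes
$$V^{1/p}\le\epsilon W^{1/p}+\big(V-p\epsilon W+o(\epsilon)\big)^{1/p}.$$
Letting $\epsilon\downarrow0$ gives $WV^{1/p-1}\le W^{1/p}$, that is, $W\le V$. $\square$

## C Proof of Proposition 3.2

**Lemma C.1.** *For $1\le\kappa<\infty$ and measures on a common space,*
$$P(\mu,\nu)\le\Big(1+\frac1\kappa\Big)\Delta(\mu\|\nu)\qquad\text{and}\qquad P(\mu,\nu)\le P(\mu,\sigma)+P(\nu,\sigma).$$

*Proof.* Take a Hahn decomposition with $\mu\ge\nu$ on $A$ and $\mu\le\nu$ on $B$. Set
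$$m_A=\nu(A),\qquad m_B=\mu(B),\qquad e_A=(\mu-\nu)(A),\qquad e_B=(\nu-\mu)(B),$$
$$S_A=2m_Ae_A+e_A^2,\qquad S_B=2m_Be_B+e_B^2,\qquad Z=2|e_Am_B-e_Bm_A| .$$
By (A3) applied to this partition, $\Delta(\mu\|\nu)\ge\kappa S_A+S_B+Z$. On the other hand,
$$P(\mu,\nu)=S_A+S_B+Z+4\min(e_Am_B,\,e_Bm_A).$$
The last term is at most $2\sqrt{S_AS_B}\le\kappa S_A+S_B/\kappa$. This proves the first inequality.

For the second, let $x=|\mu\wedge\sigma|$, $y=|\nu\wedge\sigma|$ and $m=|\mu\wedge\nu\wedge\sigma|$. Then $0\le x-m\le|\sigma|-y$ and $x+m\le|\sigma|+y$. Multiplying gives
$$x^2+y^2\le|\sigma|^2+m^2\le|\sigma|^2+|\mu\wedge\nu|^2,$$
which is the claim. $\square$

**The comparison.** The first inequality of Proposition 3.2 follows from $\phi_\kappa\le\phi_\infty$. For the second, fix a plan $\gamma$ and let
$$f=\frac{d(\gamma_1\wedge\mu)}{d\gamma_1},\qquad g=\frac{d(\gamma_2\wedge\nu)}{d\gamma_2},\qquad\bar\gamma=f(x)g(y)\,\gamma .$$
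Then $\bar\gamma\in\Gamma_\le(\mu,\nu)$. Since $\bar\gamma\le\gamma$, its transport cost is at most that of $\gamma$.

Integrate the inequality $ss'\ge s+s'-1$, valid on $[0,1]^2$, against $\gamma^{\otimes2}$ with $s=f(x)f(x')$ and $s'=g(y)g(y')$. This gives $|\bar\gamma|^2\ge|\gamma_1\wedge\mu|^2+|\gamma_2\wedge\nu|^2-|\gamma|^2$. Hence
$$|\mu|^2+|\nu|^2-2|\bar\gamma|^2\le P(\gamma_1,\mu)+P(\gamma_2,\nu),$$
and Lemma C.1 completes the comparison.

**Sharpness.** Take $\mathbb X=\mathbb X(0,0)$ and $\mathbb Y$ with $N=2$, $\alpha=1/\kappa$, $\beta=1$ and $\sqrt t=1+\delta$. Apply Lemma B.1 with $\phi=\phi_\infty$. The resulting plan has finite cost, so it is a sub-coupling. In case 1 its mass is at most $|\mu\wedge\nu|$. In case 2 its mass is at most $|\mu|/2$, which is smaller than $|\mu\wedge\nu|$ for small $\delta$. Therefore
$$\liminf_{R\to\infty}PGW^p_\infty(\mathbb X,\mathbb Y)\ge P(\mu,\nu)=2\delta(1+1/\kappa)^2+O(\delta^2).$$
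The diagonal plan with marginals $\nu$ gives
$$PGW^p_\kappa(\mathbb X,\mathbb Y)\le\Delta(\nu\|\mu)=2\delta(1+1/\kappa)+O(\delta^2).$$
Letting $\delta\downarrow0$ shows that the constant is optimal. $\square$

## D Proof of Lemma 3.3

For $t>1$ and $0<\rho\le1$, we have $0<k\le h\le t-1$ and $hk=h-k$. Thus, for $1\le\kappa\le2$,
$$b\ge hk>0. \tag{4}$$

For fixed $t$, the quantities $k$, $h^2/a$ and $1/b$ are non-decreasing in $\rho$. Hence so is $h^2k^2/(ab)$. Since $(\star)$ is a closed condition, the admissible $p$ form a closed half-line, provided there is one.

If $\kappa=2$, then $a\ge h\ge hk$, so (4) gives $(\star)$ for all $p\ge2$.

If $\kappa=1$, condition $(\star)$ reads
$$t^\rho+t^{-\rho}-2\le t^{1/2}-t^{-1/2}.$$
This holds strictly for $\rho=1/2$, and it fails for large $t$ when $\rho>1/2$. So $p_*(1)=3$.

The product $ab$ is concave in $\kappa$. Since $(\star)$ holds at $\kappa=2$, its validity at $\kappa_0$ implies its validity on $[\kappa_0,2]$. Therefore $p_*$ is non-increasing and at most $3$.

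Now let $1<\kappa<2$. At $\rho=1$ we have $h^2k^2/(ab)\to1/(\kappa-1)>1$ as $t\to\infty$, so $p_*(\kappa)>2$. At $\rho=1/2$, concavity in $\kappa$ shows that the inequality in $(\star)$ is strict for each $t>1$. Moreover,
$$\frac{h^2k^2}{ab}\le\frac{hk^2}{(\kappa-1)(2-\kappa)(t-1)}.$$
The right-hand side tends to $0$ as $t\downarrow1$ and as $t\to\infty$, uniformly in $\rho\le3/4$. By compactness, $(\star)$ holds for some $\rho>1/2$, and so $p_*(\kappa)<3$. $\square$

## E Proof of Theorem 3.4 and Proposition 3.5: Sufficiency

The case $\kappa=\infty$ is Proposition 2.1. All other cases follow from the next statement.

**Proposition E.1.** *If $1\le\kappa<\infty$ and $r\ge\max(p,p_*(\kappa))$, then $(PGW^p_\kappa)^{1/r}$ is a metric.*

Symmetry is clear. Finiteness and definiteness follow from Propositions 2.1 and 3.2. It remains to prove the triangle inequality.

In this appendix $\rho=1/(r-1)\le1$, and $h,k,a,b$ are defined with this value of $\rho$. In particular, $(\star)$ holds when $\kappa\le2$.

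### E.1 A Weighted Estimate for Optimal Plans

Let $\omega,\omega'$ be measures on a finite set $\Omega$. For a symmetric $\ell:\Omega^2\to[0,\infty)$, define
$$J_\ell(\theta)=\theta^{\otimes2}(\ell^r)+\Delta(\theta\|\omega)+\Delta(\theta\|\omega'),\qquad F(\ell)=\min_{\theta\in\mathcal M_+(\Omega)}J_\ell(\theta).$$
As in (A4), we may restrict to $|\theta|^2\le|\omega|^2+|\omega'|^2$. So the minimum is attained, and it is continuous in $(\ell,\omega,\omega')$.

**Lemma E.2.** *Suppose all $\omega_i>0$. Let $\theta$ minimize $J_\ell$, and set $f_i=\theta_i/\omega_i$. Then*
$$\sum_{i,j}\ell_{ij}^r\,(f_if_j)^\rho\,\theta_i\theta_j\le F(\ell).$$

*Proof.* All indices below range over the support of $\theta$.

**Step 1: A first variation.** Set
$$e_i=\begin{cases}f_i^{2\rho}-1&\text{if }\kappa\le2,\\(f_i^{2\rho}-1)_+&\text{if }\kappa>2,\end{cases}\qquad H_{ij}=\frac{e_i+e_j}2 .$$
By the AM-GM inequality,
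$$H_{ij}\ge(f_if_j)^\rho-1. \tag{5}$$
In particular, $H_{ij}\ge0$ whenever $f_if_j\ge1$.

Replace $\theta_i$ by $(1-\tau e_i)\theta_i$ for small $\tau>0$. Each product $\theta_i\theta_j$ changes by $-2\tau H_{ij}\theta_i\theta_j+O(\tau^2)$. The $(i,j)$ term of either penalty is a function of this product with slopes $-1$ and $\kappa$. Its right derivative in $\tau$, divided by $2\theta_i\theta_j$, is therefore at most $(H_{ij})_++\kappa(H_{ij})_-$. For the penalty relative to $\omega$, this quantity equals $H_{ij}$ if $f_if_j<1$, and equals $-\kappa H_{ij}$ if $f_if_j>1$.

Optimality of $\theta$ now yields
$$\sum_{i,j}\ell_{ij}^rH_{ij}\theta_i\theta_j\le\sum_{i,j}G_{ij}\theta_i\theta_j,\qquad G_{ij}=\begin{cases}-(\kappa-1)H_{ij}&\text{if }f_if_j>1,\\2(H_{ij})_++(\kappa-1)(H_{ij})_-&\text{if }f_if_j\le1.\end{cases} \tag{6}$$

**Step 2: Reduction to a pointwise inequality.** Let
$$\Psi_{ij}=\frac{\phi_\kappa(f_if_j)}{f_if_j}-G_{ij}.$$
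We will construct real numbers $\xi_i$ such that
$$\Psi_{ij}\ge\xi_i\xi_j\qquad\text{for all }i,j. \tag{7}$$
Then $\sum\Psi_{ij}\theta_i\theta_j\ge(\sum\xi_i\theta_i)^2\ge0$, so $\sum G_{ij}\theta_i\theta_j\le\Delta(\theta\|\omega)$. Together with (5) and (6), this gives
$$\sum_{i,j}\ell_{ij}^r(f_if_j)^\rho\theta_i\theta_j\le\theta^{\otimes2}(\ell^r)+\Delta(\theta\|\omega)\le F(\ell),$$
as required. Write $I_+=\{i:f_i>1\}$ and $I_-=\{i:f_i\le1\}$.

**Step 3: The case $\kappa>2$.** Put $\xi_i=\sqrt{e_i}$ on $I_+$ and $\xi_i=-(f_i^{-2}-1)^{1/2}$ on $I_-$.

- If $i,j\in I_+$, then $\Psi_{ij}\ge H_{ij}\ge\xi_i\xi_j$.
- If $i,j\in I_-$, then $\Psi_{ij}=(f_if_j)^{-1}-1\ge\xi_i\xi_j$. Here we used $(xy-1)^2-(x^2-1)(y^2-1)=(x-y)^2$.
- If $i\in I_+$, $j\in I_-$ and $f_if_j>1$, then $\Psi_{ij}\ge0\ge\xi_i\xi_j$.
- If $i\in I_+$, $j\in I_-$ and $f_if_j\le1$, then $e_i\le f_i^2-1\le f_j^{-2}-1$. Hence $\Psi_{ij}\ge-e_i\ge\xi_i\xi_j$.

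**Step 4: The case $1\le\kappa\le2$.** For $u\ge0$,
$$b(\exp u)=\int_0^u\exp(s)\,\Big(1-(\kappa-1)\rho\exp\big(-(1+\rho)s\big)\Big)\,ds .$$
The integrand is positive and log-concave on $(0,\infty)$. Marginals of log-concave functions are log-concave [14], so $u\mapsto b(\exp u)$ is log-concave. It is also non-negative and increasing.

Whenever $H_{ij}\le0$, inequality (5) gives $f_if_j\le1$ and $(H_{ij})_-\le1-(f_if_j)^\rho$. In that case,
$$\Psi_{ij}\ge b\big((f_if_j)^{-1}\big)\ge0. \tag{8}$$

Put $\xi_i=a(f_i^2)^{1/2}$ on $I_+$ and $\xi_i=-b(f_i^{-2})^{1/2}$ on $I_-$.

- If $i,j\in I_+$, then $(f_if_j)^{-1}\le(f_i^{-2}+f_j^{-2})/2$, and so
$$\Psi_{ij}=\kappa\big(1-(f_if_j)^{-1}\big)+(\kappa-1)H_{ij}\ge\frac{a(f_i^2)+a(f_j^2)}2\ge\xi_i\xi_j .$$
- If $i,j\in I_-$, then $H_{ij}\le0$, and (7) follows from (8) and log-concavity.
- If $i\in I_+$, $j\in I_-$, and either $f_if_j>1$ or $H_{ij}\le0$, then $\Psi_{ij}\ge0\ge\xi_i\xi_j$.
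- If $i\in I_+$, $j\in I_-$, $f_if_j\le1$ and $H_{ij}>0$, let $t=f_i^2\le f_j^{-2}$. By $(\star)$ and the monotonicity of $b$,
$$-\Psi_{ij}\le2H_{ij}\le t^\rho+t^{-\rho}-2=h(t)k(t)\le\sqrt{a(t)b(t)}\le-\xi_i\xi_j .$$

This proves (7). $\square$

### E.2 Dependence on the Distortion

**Lemma E.3.** *For all symmetric $\ell,\ell'\ge0$,*
$$F(\ell+\ell')^{1/r}\le F(\ell)^{1/r}+\|\ell'\|_{L^r(\omega^{\otimes2})}.$$
*The same inequality holds with $\omega'$ in the last term.*

*Proof.* By continuity, we may assume that all $\omega_i>0$. Let $M=\|\ell'\|_{L^r(\omega^{\otimes2})}$ and $g(\tau)=F(\ell+\tau\ell')$. We use the standard envelope argument.

Fix $\tau\ge0$, and let $\theta$ be a minimizer for $\bar\ell=\ell+\tau\ell'$. Using $\theta$ as a competitor at larger parameters, we bound the upper right Dini derivative:
$$D^+g(\tau)\le r\sum_{i,j}\bar\ell_{ij}^{\,r-1}\ell'_{ij}\theta_i\theta_j\le rM\Big(\sum_{i,j}\bar\ell_{ij}^{\,r}(f_if_j)^\rho\theta_i\theta_j\Big)^{1-1/r}\le rM\,g(\tau)^{1-1/r}.$$
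The second inequality is Hölder's, and the third is Lemma E.2.

Thus, for every $\epsilon>0$, the continuous function $(g+\epsilon)^{1/r}$ has upper right Dini derivative at most $M$. Its increment on $[0,1]$ is at most $M$, and we let $\epsilon\downarrow0$. The last assertion holds by symmetry. $\square$

### E.3 Triangle Inequality for Finite Spaces

Let $\mathbb X$, $\mathbb S=(S,d_S,\sigma)$ and $\mathbb Y$ be finite. Take any plans $\gamma$ on $X\times S$ and $\eta$ on $S\times Y$. We adapt the usual gluing construction to the case of unequal middle marginals.

For $z\in S$, let $K_z=\gamma(\cdot\,|z)\otimes\delta_z\otimes\eta(\cdot\,|z)$, a probability measure on $\Omega=X\times S\times Y$. A conditional distribution is chosen arbitrarily when the corresponding marginal vanishes at $z$. Define
$$\omega=\sum_z\gamma_2(z)K_z,\qquad\omega'=\sum_z\eta_1(z)K_z,\qquad\hat\sigma=\sum_z\sigma(z)K_z .$$
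Then $\omega$ projects to $\gamma$, and $\omega'$ projects to $\eta$. On $\Omega^2$, let $\ell_1=|d_X^q-d_S^q|^{p/r}$ and $\ell_2=|d_S^q-d_Y^q|^{p/r}$. Set
$$c_1=\|\ell_1\|_{L^r(\omega^{\otimes2})},\qquad\delta_1=\Delta(\omega\|\hat\sigma)=\Delta(\gamma_2\|\sigma),\qquad\epsilon_1=\Delta(\gamma_1\|\mu),$$
$$c_2=\|\ell_2\|_{L^r(\omega'^{\otimes2})},\qquad\delta_2=\Delta(\omega'\|\hat\sigma)=\Delta(\eta_1\|\sigma),\qquad\epsilon_2=\Delta(\eta_2\|\nu).$$
Finally, let $u=(c_1^r+\delta_1)^{1/r}$ and $v=(c_2^r+\delta_2)^{1/r}$, so that $C(\gamma)=u^r+\epsilon_1$ and $C(\eta)=v^r+\epsilon_2$.

Since $p\le r$, we have $|d_X^q-d_Y^q|^p\le(\ell_1+\ell_2)^r$. Projecting measures from $\Omega$ to $X\times Y$ and using (A1) and (A3), we obtain
$$PGW^p_\kappa(\mathbb X,\mathbb Y)\le F(\ell_1+\ell_2)+\epsilon_1+\epsilon_2. \tag{9}$$
We claim that
$$F(\ell_1+\ell_2)\le(u+v)^r. \tag{10}$$
By symmetry, assume $u\le v$.

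**Case 1: $\kappa u^{r-1}\le v^{r-1}$.** The competitor $\theta=\omega'$, together with (A1) and (A2), gives
$$F(\ell_2)\le c_2^r+\delta_2+\kappa\delta_1=v^r+\kappa\delta_1 .$$
By Lemma E.3, $F(\ell_1+\ell_2)^{1/r}\le c_1+(v^r+\kappa\delta_1)^{1/r}$. This bound vanishes if $v=0$. Otherwise, we use $\delta_1=u^r-c_1^r\le ru^{r-1}(u-c_1)$ to get
$$F(\ell_1+\ell_2)^{1/r}\le c_1+v+\frac{\kappa\delta_1}{rv^{r-1}}\le c_1+v+(u-c_1)=u+v .$$

**Case 2: $\kappa u^{r-1}>v^{r-1}$.** Take $\theta=\omega\wedge\omega'$. Its two penalties sum to $P(\omega,\omega')$. Minkowski's inequality and Lemma C.1 give
$$F(\ell_1+\ell_2)\le(c_1+c_2)^r+(1+1/\kappa)(\delta_1+\delta_2).$$
Let $w_1=(1+v/u)^{r-1}$ and $w_2=(1+u/v)^{r-1}$. Convexity gives $(c_1+c_2)^r\le w_1c_1^r+w_2c_2^r$. Since $r\ge2$,
$$w_1\ge w_2\ge1+(u/v)^{r-1}>1+1/\kappa .$$
Therefore $F(\ell_1+\ell_2)\le w_1u^r+w_2v^r=(u+v)^r$, and (10) is proved.

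Combine (9) and (10) with Minkowski's inequality for the vectors $(u,\epsilon_1^{1/r},0)$ and $(v,0,\epsilon_2^{1/r})$. This yields
$$PGW^p_\kappa(\mathbb X,\mathbb Y)^{1/r}\le C(\gamma)^{1/r}+C(\eta)^{1/r}.$$
Taking the infimum over $\gamma$ and $\eta$ proves the triangle inequality for finite spaces.

### E.4 Passage to Compact Spaces

For $\delta>0$, choose a maximal $\delta$-separated set $\{x_i\}\subset X$ and a Borel nearest-point map $T$ onto it. Each fiber of $T$ contains an open ball, so it has positive mass. Let $\mathbb X_\delta=(\{x_i\},d_X,T_\#\mu)$, and define $\mathbb Y_\delta$ in the same way.

Pushing a plan forward to these finite spaces does not increase its penalties, by (A3). Conversely, a finite plan $(\gamma_{ij})$ lifts to $\sum\gamma_{ij}\,\bar\mu_i\otimes\bar\nu_j$, where $\bar\mu_i$ and $\bar\nu_j$ are the normalized restrictions of $\mu$ and $\nu$ to the fibers. This lift has the same penalties as the finite plan.

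By uniform continuity, both operations change the transport cost by $o(1)|\gamma|^2$ as $\delta\to0$, uniformly in $\gamma$. By (A4),
$$PGW^p_\kappa(\mathbb X_\delta,\mathbb Y_\delta)\to PGW^p_\kappa(\mathbb X,\mathbb Y).$$
The triangle inequality passes to the limit, which proves Proposition E.1. $\square$

## F Proof of Theorem 3.4 and Proposition 3.5: Necessity

### F.1 The Case $\kappa<1$

The following lemma applies to $\phi_\kappa$ with $c=\kappa$. We will also use it in Appendix G.

**Lemma F.1.** *Let $\phi$ be an entropy function and $c>0$. Suppose that $\phi(s)\ge c|s-1|$, with equality for $s\ge1$, and that $\phi(0)>c$. Then no positive power of $UGW^p_\phi$ satisfies the triangle inequality.*

*Proof.* Let $\mathbb X$ be a single point of mass $\delta<1$. Let $\mathbb S$ and $\mathbb Y$ each consist of two points at distance $1$, with masses $(\delta/2,\delta/2)$ and $(1/2,1/2)$, respectively. Then
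$$UGW^p_\phi(\mathbb X,\mathbb S)\le\delta^2/2,\qquad UGW^p_\phi(\mathbb S,\mathbb Y)\le c .$$
A plan $(m_1,m_2)$ between $\mathbb X$ and $\mathbb Y$ has cost at least
$$2m_1m_2+\sum_{i,j=1}^2\Big(c\,m_im_j+\tfrac14\phi(4m_im_j)\Big)-c\delta^2\ge\frac{c+c'}2-c\delta^2,$$
where $c'=\min_{s\ge0}\{(1+c)s+\phi(s)\}$. This minimum is attained by lower semicontinuity, and the hypotheses give $c'>c$. Letting $\delta\downarrow0$ contradicts the triangle inequality for every positive power. $\square$

### F.2 The Case $1\le\kappa<\infty$

Suppose that $(PGW^p_\kappa)^{1/r}$ satisfies the triangle inequality, where $r\ge1$. We apply Lemma B.3 with $\phi=\phi_\kappa$ and three choices of parameters.

**Every finite $\kappa$ requires $r\ge2$.** Take $\alpha=1/\kappa$ and $\beta=1$. Then $L_A=\kappa+1$, and $V=O(t)$ as $t\to\infty$. Inequality (1) gives $t=O(t^{r-1})$, so $r\ge2$. With $r=p$, this proves necessity for $2\le\kappa<\infty$.

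**Total variation requires $r\ge3$.** Let $\kappa=1$, $\alpha=\sqrt t$ and $\beta=1$. Then $\alpha^2L_A=2\sqrt t$ and $V=2(t-1)+4\sqrt t$. Inequality (1) gives $t=O(t^{(r-1)/2})$, so $r\ge3$.

The three spaces in this argument all have mass $1+\sqrt t$. Since $PGW^p_1$ is $2$-homogeneous in the measures, they can be normalized to probability spaces. This completes the proof of Proposition 3.5.

**For $1\le\kappa\le2$ and $r=p\ge2$, condition $(\star)$ is necessary.** Suppose that $(\star)$ fails at some $t>1$, and evaluate $a,b,h,k$ at this $t$. Take $\alpha=b$ and $\beta=hk$. By (4) we have $\alpha\ge\beta>0$, and hence
$$\alpha^2L_A=2\alpha\beta-(\kappa-1)\alpha^2,\qquad\beta^2L_B=2\alpha\beta-(\kappa-1)\beta^2>0 .$$
Using $h-k=hk$, we compute
$$V-W=E-h\alpha^2L_A+k\beta^2L_B=a\alpha^2-2hk\,\alpha\beta+b\beta^2=b\,(ab-h^2k^2)<0 .$$
Since $E$ and $L_B$ are positive, this forces $L_A>0$. Lemma B.3 therefore applies, and (2) gives a contradiction. The proof of Theorem 3.4 is complete. $\square$

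## G Proof of Theorem 3.6

Sufficiency follows from Proposition 2.1 by rescaling distances. For the converse, assume that $UGW^1_\phi$ is a metric.

**Step 1: One-point spaces.** The value between one-point spaces of masses $\sqrt s$ and $\sqrt{s'}$ is
$$H(s,s')=\inf_{w\ge0}\big\{s\,\phi(w/s)+s'\phi(w/s')\big\}.$$
This function is convex, symmetric and $1$-homogeneous. De Ponti [13, Theorem 3] showed that such a function is a metric only if $H(s,s')=c|s-s'|$ for some $c>0$. We include a short argument.

By convexity, $Q(s)=H(1,s)/(1-s)$ is non-increasing on $(0,1)$. The triangle inequality along $1,s,\dots,s^n$ gives $Q(s^n)\le Q(s)$ for every $n$. Hence $Q$ is a constant $c$, which is positive and finite, and the formula follows from symmetry and homogeneity.

After rescaling distances, we may replace $\phi$ by $\phi/c$ and assume $c=1$. Taking $w=s$ in $H(1,s)$ gives $\phi(s)\ge|s-1|$ for $s>0$. By convexity, this also holds at $s=0$.

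**Step 2: The price of destruction is linear.** For $0<s<1$, let $w_s$ attain the infimum in $H(1,s)$. Then
$$1-s=\phi(w_s)+s\,\phi(w_s/s)\ge|1-w_s|+|w_s-s|\ge1-s .$$
So $w_s\in[s,1]$, and $\phi$ agrees with $\phi_1$ at $w_s$ and at $w_s/s$. By convexity, the two functions agree on all of $[w_s,w_s/s]$.

As $s\downarrow0$, either $\inf_sw_s=0$ or $\sup_sw_s/s=\infty$. In the first case, $\phi=\phi_1$ on $[0,1]$, using lower semicontinuity at $0$. In the second case, $\phi=\phi_1$ on $[1,\infty)$. Lemma F.1 then forces $\phi(0)=1$, and convexity again gives $\phi=\phi_1$ on $[0,1]$.

**Step 3: The price of creation is infinite.** The function $\phi$ now satisfies the assumptions of Appendix B with $\kappa=1$. Suppose that it is finite at some point greater than $1$. Choose $t>1$ in the interior of its domain, and a subgradient $\chi$ at $t$. Take $\beta=1$, and $\alpha$ small enough that $L_A>0$. Inequality (1) with $r=1$ gives $t\le1$, a contradiction. Hence $\phi=\phi_\infty$. $\square$
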